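# The Limits of Input Perturbation: A Computational Gap for Private Coresets from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\rho$-distance differential privacy (DP), perturbing an $n\times n$ distance matrix gives a $k$-median coreset with additive error $\widetilde O(\rho n^{3/2}/\varepsilon)$. We determine how far the exponent of $n$ can be improved. Our coresets are weighted sets of distance rows that preserve the cost of every set of at most $k$ centers, up to a sufficiently small constant relative error and an additive term. If one-way functions secure against polynomial-size circuits exist, then no polynomial-time $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon n^{-3/2}$ improves the exponent $3/2$, even for $k=2$. Under the same assumption, the optimal polynomial-time exponent for pure DP is $2$. In contrast, we construct a computationally unbounded pure-DP mechanism with error $\rho kn^{1+o(1)}/\varepsilon$, which is optimal for pure DP up to the factor $n^{o(1)}$. Analogous results hold for $k$-means and for every fixed power of the distances.

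## 1 Introduction

A coreset lets an analyst evaluate any candidate set of centers without returning to the data. This is especially useful under differential privacy, because the privacy cost is paid only once. When the data is a matrix of pairwise distances, every point is both a client and a candidate center, and it must be protected in both roles.

Anonymous (2026) studies this setting through *input perturbation*: the distances are noised once, and each task is solved on the noisy matrix. That paper proves lower bounds for metric release, spanning trees and several clustering objectives. For coresets it proves an upper bound of $\widetilde O(\rho n^{3/2}/\varepsilon)$ and gives no lower bound. We show that whether this bound is optimal depends on the running time allowed. Appendix A discusses earlier work and the sources of our techniques.

**Privacy model.** Let $\mathcal M_n$ be the set of pseudometrics on $[n]$. We use the distance-based privacy of Epasto et al. (2023), in the matrix form of Anonymous (2026).

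**Definition 1.1.** Matrices $D,D'\in\mathcal M_n$ are *$\rho$-neighbors* if they differ only in the row and column of one point and $\|D-D'\|_\infty\le\rho$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all such pairs and all events $E$. It is *pure* if $\delta=0$.

Fix $z\ge1$, where $z=1$ is $k$-median and $z=2$ is $k$-means. For a nonnegative matrix $X$, write $X(i,C)=\min_{c\in C}X_{ic}$ and $F(C,X)=\sum_iX(i,C)^z$.

**Definition 1.2.** A *$(k,\eta,A)$-coreset* for $D$ is a finite list of rows $X_i\in\mathbb R_{\ge0}^n$ with weights $w_i\ge0$ such that
$$\Big|\sum_iw_iX(i,C)^z-F(C,D)\Big|\le\eta F(C,D)+A\qquad\text{for all }C\subseteq[n],\ 1\le|C|\le k.$$

Anonymous (2026) states this definition for $|C|=k$, but the construction there also handles $|C|\le k$. That construction outputs rows of a pseudometric. For such outputs, Appendix C extends our computational lower bound to the convention $|C|=k$, for large constant $k$.

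**Our contributions.** First, input perturbation attains the best exponent available in polynomial time.

**Result 1** (Informal of Theorem 1)**.** Assume one-way functions secure against polynomial-size circuits. Let $k\ge2$, let $\eta$ be a small enough constant, and let $\delta\le\varepsilon n^{-3/2}$. For every fixed $\gamma>0$, a polynomial-time $(\varepsilon,\delta)$-DP coreset algorithm has $A\ge n^{1+z/2-\gamma}(\rho/\varepsilon)^z$. Under pure DP, it has $A\ge n^{1+z-\gamma}(\rho/\varepsilon)^z$.

Second, this barrier is computational.

**Result 2** (Informal of Theorems 2 and 3)**.** Without a limit on running time, and for fixed $0<\eta\le1/100$, the optimal additive error under pure DP is $n^{1+o(1)}(k\rho/\varepsilon)^z$. Under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/(10\sqrt k)$, it is at least $\Omega(n(\sqrt k\rho/\varepsilon)^z)$.

| Time | Privacy | Upper bound | Lower bound |
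|---|---|---|---|
| Polynomial | approximate | $\widetilde O(n^{3/2})$, Gaussian perturbation | $n^{3/2-\gamma}$, Theorem 1 |
| Polynomial | pure | $\widetilde O(n^2)$, Laplace perturbation | $n^{2-\gamma}$, Theorem 1 |
| Unbounded | approximate | $kn^{1+o(1)}$, Theorem 2 | $\Omega(\sqrt k\,n)$, Theorem 3 |
| Unbounded | pure | $kn^{1+o(1)}$, Theorem 2 | $\Omega(kn)$, Theorem 3 |

Table 1: Additive error of $k$-median coresets in units of $\rho/\varepsilon$, under the conditions of Results 1 and 2.

## 2 Preliminaries

Throughout, $n\ge2$ and $0<\varepsilon\le1$. Asymptotic notation may hide dependence on $z$. We use *group privacy*: across $h$ neighboring steps, $(\varepsilon,\delta)$-DP gives parameters $(h\varepsilon,\,he^{h\varepsilon}\delta)$. We also use three published tools.

**Proposition 2.1** (Signatures; Rompel, 1990)**.** *Suppose one-way functions secure against polynomial-size circuits exist. Then there is a polynomial-time signature scheme, with security parameter $\kappa$ and $2\kappa$-bit messages, with the following guarantee. A polynomial-size adversary with the verification key and a signing oracle has negligible probability of producing a valid signature on a message that it did not query.*

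**Proposition 2.2** (Codes; e.g., Spielman, 1996)**.** *For some constant $\tau_0>0$, there are binary codes $\mathrm{Enc}$ for all message lengths, with polynomial-time encoding and polynomial-time decoding from a $\tau_0$ fraction of errors.*

**Proposition 2.3** (PCPs of proximity; Ben-Sasson et al., 2006; Dinur, 2007)**.** *For every constant $\tau>0$, there are a constant $\theta\in(0,1)$ and a polynomial-time map from Boolean circuits $\Phi$ to 3CNF formulas $\psi$, on the inputs of $\Phi$ and auxiliary variables, with two properties.*

1. *Every input accepted by $\Phi$ extends in polynomial time to a satisfying assignment of $\psi$.*
2. *If an assignment satisfies more than a $1-\theta$ fraction of the clauses, its input part is within relative Hamming distance $\tau$ of an accepted input.*

Both of our lower bounds reduce from the same selection problem. An algorithm receives $\lambda\in[0,1]^{N\times T}$ and outputs a row index $i$ and a possibly empty set $J\subseteq[T]$. Its *advantage* is
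$$\mathrm{adv}=\frac{|\{j\in J:\lambda_{ij}>0\}|-4\,|\{j\in J:\lambda_{ij}=0\}|}{T}.$$

**Lemma 2.4** (Selection)**.** *Let $T\ge1000\ln(200N)$ exceed a sufficiently large absolute constant, and let $\delta\le\varepsilon/(3N\sqrt T)$. There are a number $R=\Omega(\sqrt T/\varepsilon)$ and a random matrix $\lambda$, with i.i.d. entries and $\Pr[\lambda_{ij}=1]\ge1/4$, such that the following holds. Every algorithm that is $(\varepsilon,\delta)$-DP with respect to changing one row by at most $1/R$ per entry has $\mathbb E[\mathrm{adv}]\le1/100$. If $\delta=0$, one can take $R=\Omega(T/\varepsilon)$.*

The proof uses fingerprinting and packing, and appears in Appendix B.

## 3 Polynomial-Time Coresets

### 3.1 Upper Bound

Theorem 12 of Anonymous (2026) perturbs the matrix, repairs it to a pseudometric, and samples rows. For constant $\eta$, entrywise error $a$ leads to $A=O(na^z)$. The sampling analysis needs two facts about the queries: there are at most $n^k$ of them, and each costs at least the optimal $k$-clustering cost. Both hold for $|C|\le k$.

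Gaussian noise therefore gives $A=\widetilde O(n^{1+z/2}(\rho/\varepsilon)^z)$. Laplace noise of scale $n\rho/\varepsilon$ gives pure DP with $A=\widetilde O(n^{1+z}(\rho/\varepsilon)^z)$.

### 3.2 Lower Bound

Here $\rho$ and $\varepsilon$ may depend on $n$, and are rationals of polynomial bit length.

**Theorem 1.** *Assume one-way functions secure against polynomial-size circuits. There is an absolute constant $\eta_0>0$ with the following property. Fix $z\ge1$ and $\gamma>0$. Let $\mathcal A$ be a polynomial-time $(\varepsilon,\delta)$-DP algorithm, with $\delta\le\varepsilon n^{-3/2}$, that outputs a $(2,\eta_0,A)$-coreset with probability at least $2/3$ on every input. Then for all sufficiently large $n$,*
$$A\ge n^{1+z/2-\gamma}(\rho/\varepsilon)^z.$$
*If $\delta=0$, then $A\ge n^{1+z-\gamma}(\rho/\varepsilon)^z$.*

**High-level overview.** The usual hardness proof for synthetic data gives each client one signature and forces the output to reveal a signature. In our model, erasing a signature stored at distance scale $r$ takes $r/\rho$ neighboring steps. For inverse-polynomial $\delta$, group privacy then works only up to $r=O(\rho\log n/\varepsilon)$.

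We instead give client $i$ almost $n$ short signatures, and write the $j$-th into its distances with intensity $\lambda_{ij}$. A signature of intensity zero is absent from the input, so an efficient algorithm cannot reproduce it. We show that every accurate coreset contains a row that encodes a constant fraction of the signatures of a *single* client. This row identifies many positive entries in one row of $\lambda$, which Lemma 2.4 rules out.

**Encoding the signatures.** Let $\kappa=\lceil n^{\gamma'}\rceil$ for a small constant $\gamma'>0$, and sample a key pair. Regard indices as $\kappa$-bit strings. Before encoding, pad indices and signatures to a common length.

For $j\in[T]$, let $\Phi_j$ accept exactly the pairs $(\mathrm{Enc}(i),\mathrm{Enc}(\sigma))$ in which $\sigma$ is a valid signature on $(i,j)$. Proposition 2.3 with $\tau=\tau_0/2$ gives a formula $\psi_j$ and an absolute constant $\theta$. The formulas share the variables $x$ that form the first half of the input. Their other variables are disjoint.

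A *pattern* is a string in $\{0,1\}^d$ consisting of an anchor bit $a$, the shared variables $x$, and $T$ blocks. Block $j$ contains:

- a flag $g_j$;
- the variables of $\psi_j$ other than $x$;
- three selector bits $s_{Q,1},s_{Q,2},s_{Q,3}$ for each clause $Q$ of $\psi_j$.

After padding the blocks with unused coordinates, $d=T\kappa^c$ for an integer constant $c$. Set $T=\lfloor n/\kappa^{c+1}\rfloor$ and $N=n-d-1$, so that $d=o(n)$.

Block $j$ *passes* if the pattern satisfies more than a $1-\theta$ fraction of the clauses of $\psi_j$. In that case both halves of the input are within the decoding radius, so we recover an index $i$ and a valid signature on $(i,j)$. The index is decoded from $x$ alone. Hence all passing blocks yield the same $i$.

Sign every pair $(i,j)\in[N]\times[T]$. The *honest pattern* $\pi^i$ has $a=1$ and $x=\mathrm{Enc}(i)$. Its block $j$ has $g_j=1$, holds the satisfying assignment obtained from the signature on $(i,j)$, and selects exactly one true literal in each clause.

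**Lemma 3.1** (A quadratic test)**.** *From the verification key one can efficiently compute a quadratic polynomial $P$, with no constant term and coefficient $\ell_1$-norm at most $16$, such that:*

1. *If $P(\pi)>0$, then more than $T/8$ blocks of $\pi$ pass.*
2. *If $\pi$ is an honest pattern with the blocks outside $J$ set to zero, then $P(\pi)=\theta(|J|/T-1/8)$.*

*Proof.* Let $L_{Q,t}$ be the value of the $t$-th literal of $Q$, which is an affine function of one coordinate. Define
$$V_j=\operatorname*{avg}_{Q\in\psi_j}\Big[\sum_{t}s_{Q,t}(L_{Q,t}+g_j-1)-\sum_{t<t'}s_{Q,t}s_{Q,t'}\Big],$$
$$P=\frac1T\sum_{j=1}^T\big[V_j-g_j(2-\theta-a)\big]-\frac{\theta a}{8}.$$
Each $V_j$ has coefficient norm at most $12$, so $P$ has norm at most $16$.

If $g_j=0$, then $V_j\le0$. Suppose $g_j=1$. A violated clause contributes at most $0$, and a satisfied clause with $m$ active selectors contributes at most $m-\binom m2\le1$. So $V_j$ is at most the fraction of satisfied clauses.

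It follows that $P\le0$ when $a=0$. When $a=1$, the $j$-th bracket in $P$ is at most $\theta$ if block $j$ passes, and at most $0$ otherwise. This proves the first claim. For the second, an honest block contributes exactly $\theta$ and a zero block contributes $0$. □

**The hard instance.** Take $\lambda$ and $R$ from Lemma 2.4, with $\lambda$ independent of the keys and signatures. The lemma applies for large $n$, because $3N\sqrt T\le n^{3/2}$. Put $r=R\rho$.

The points are $N$ clients, one point $u$ for each of the $d$ coordinates, and a reference point $o$. For a client $i$, define
$$D_\lambda(i,o)=r,\qquad D_\lambda(i,u)=\begin{cases}r(1+\pi^i_u),&u\text{ is the anchor or a coordinate of }x,\\ r(1+\lambda_{ij}\pi^i_u),&u\text{ lies in block }j.\end{cases}$$
All other distances between distinct points are $2r$. Every off-diagonal entry lies in $[r,2r]$, so $D_\lambda$ is a metric. Changing one row of $\lambda$ by at most $1/R$ per entry produces a $\rho$-neighbor.

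**Converting rows to patterns.** Coreset rows are real vectors, so we threshold them. Given $y\in\mathbb R^n_{\ge0}$ and $t\ge0$, let $b_u=\mathbf 1[y_u^z>t]$. Define the pattern $\pi(y,t)$ by $\pi(y,t)_u=b_u\oplus b_o$, and set
$$\Gamma(y)=\int_0^\infty P(\pi(y,t))\,dt.$$

**Lemma 3.2.** *There are coefficients $c_C$, independent of $y$ and with $\sum_C|c_C|\le64$, such that*
$$\Gamma(y)=\sum_{1\le|C|\le2}c_C\min_{u\in C}y_u^z.$$

*Proof.* For all coordinates $u,v$, including $u=v$,
$$(b_u\oplus b_o)(b_v\oplus b_o)=(b_u-b_o)(b_v-b_o)=b_ub_v-b_ub_o-b_vb_o+b_o.$$
Every monomial of $P$ has this form, since $P$ has no constant term. Now use $\int_0^\infty\prod_{u\in C}b_u\,dt=\min_{u\in C}y_u^z$. □

**Lemma 3.3.** *Let $\eta_0=\theta/4000$ and $A\le\eta_0n(2r)^z$. With probability $1-o(1)$ over $\lambda$, every $(2,\eta_0,A)$-coreset for $D_\lambda$ has a row $y$ and a threshold $t$ with $P(\pi(y,t))>0$.*

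*Proof.* Consider the true row of client $i$. For $t\notin[r^z,(2r)^z)$, its pattern is zero. For $t$ in this interval, its pattern is $\pi^i$ with some blocks set to zero, and every block with $\lambda_{ij}=1$ is retained.

With probability $1-o(1)$, at least a fifth of the entries of $\lambda$ equal $1$. By Lemma 3.1, the client rows then have total $\Gamma$-value at least
$$\theta N\Big(\frac15-\frac18\Big)(2^z-1)r^z\ge\frac{3}{80}\theta N(2r)^z.$$
Each of the other $o(n)$ rows has value at least $-16(2r)^z$. For large $n$, the total over all rows is therefore at least $\theta n(2r)^z/30$.

Every query costs at most $n(2r)^z$. By Lemma 3.2, the weighted total over the coreset differs from the true total by at most
$$64\big(\eta_0n(2r)^z+A\big)\le0.032\,\theta n(2r)^z.$$
The weighted total is thus positive. Since the weights are nonnegative, some row has $\Gamma(y)>0$. □

*Proof of Theorem 1.* Suppose $A\le\eta_0n(2r)^z$, and consider the following selection algorithm.

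> **Algorithm 1. Selection from a coreset**
>
> 1. Given $\lambda$, run $\mathcal A(D_\lambda)$.
> 2. Sort each output row and enumerate its at most $n+1$ threshold patterns. Take the first pattern with $P>0$.
> 3. Let $J$ be its set of passing blocks. Decode the common index $i$ and a signature on $(i,j)$ for each $j\in J$.
> 4. Output $(i,J)$. If no pattern was found or $i\notin[N]$, output $(1,\emptyset)$.

For fixed keys and signatures, this algorithm is private in the sense of Lemma 2.4. Averaging over them gives $\mathbb E[\mathrm{adv}]\le1/100$.

On the other hand, constructing $D_\lambda$ requires signatures only on the pairs with $\lambda_{ij}>0$. For any fixed $\lambda$, a polynomial-size adversary can query exactly those pairs and run Steps 1–3. If Step 3 finds $i\notin[N]$, or some $j\in J$ with $\lambda_{ij}=0$, the adversary has a forgery. This event therefore has probability $o(1)$.

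By Lemmas 3.1 and 3.3, with probability at least $2/3-o(1)$ the output has $|J|>T/8$ and selects no zero entry. Since $\mathrm{adv}\ge-4$ always, $\mathbb E[\mathrm{adv}]\ge1/12-o(1)$. This is a contradiction.

Thus $A>\eta_0n(2R\rho)^z$. Here $T=\Omega(n^{1-(c+1)\gamma'})$, and $R=\Omega(\sqrt T/\varepsilon)$, or $R=\Omega(T/\varepsilon)$ when $\delta=0$. Taking $\gamma'$ small enough proves both bounds. □

**Remark 1.** If the signature scheme is subexponentially secure, we can take $\kappa=\operatorname{polylog}n$. The factor $n^{-\gamma}$ then becomes $1/\operatorname{polylog}n$, and the bounds of Section 3.1 are tight up to logarithms.

**Remark 2.** Ghazi et al. (2026) prove hardness of private $3$-means coresets in $\ell_\infty$, under point replacement with constant $\varepsilon$ and negligible $\delta$. They leave $k=2$ open. Our test settles that case in $\ell_\infty$, for small enough constant relative and normalized additive errors, under the assumption of Theorem 1.

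Take $T=1$, $\lambda\equiv1$, $r=2/3$, and a large enough number $N=\operatorname{poly}(\kappa)$ of clients. Represent client $i$ by the vector $(1-D_\lambda(i,u))_u\in\{\pm1/3\}^{d+1}$, where $u$ ranges over the coordinates and $o$. Its distance to the $u$-th basis vector is $D_\lambda(i,u)$. Apply the proof of Lemma 3.3 to the distances between coreset points and basis vectors. It extracts a valid signature with probability at least $2/3$. By unforgeability, some fixed client's message is the one signed with probability $\Omega(1/N)$. By privacy, this remains true after that client is replaced by the origin, which gives a forgery.

## 4 Coresets with Unbounded Computation

### 4.1 Upper Bound

**Theorem 2.** *Fix $z\ge1$. For $1\le k\le n$ and $0<\eta\le1/2$, there is a computationally unbounded $(\varepsilon,0)$-DP mechanism that outputs $\widehat D\in\mathcal M_n$ with the following guarantee. With probability at least $1-n^{-10}$, the rows of $\widehat D$ with unit weights form a $(k,\eta,A)$-coreset for $D$, where*
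$$A=n\Big(\frac{k\rho}{\varepsilon}\Big)^z\,\eta^{-O(1)}\,2^{O(\sqrt{\log n})}.$$

Any nonprivate coreset construction can then be applied to $\widehat D$ to reduce the number of rows.

The analysis has two parts. We first show that the inputs near $D$ have few substantially different cost functions. We then turn this local count into a private mechanism.

For a scale $b>0$ to be chosen later, define
$$\operatorname{dist}(D,D')=\min\Big\{\sum_iu_i:\ u\ge0,\ |D_{ij}-D'_{ij}|\le u_i+u_j\text{ for all }i,j\Big\},$$
$$\Delta(D,D')=\max_{1\le|C|\le k}\Big|\ln\frac{F(C,D)+nb^z}{F(C,D')+nb^z}\Big|.$$
Both satisfy the triangle inequality, and $\rho$-neighbors have $\operatorname{dist}\le\rho$. Minkowski's inequality, applied to $(F+nb^z)^{1/z}$, gives
$$\Delta(D,D')\le z\|D-D'\|_\infty/b\le z\operatorname{dist}(D,D')/b.\tag{1}$$

**Lemma 4.1** (Local covering)**.** *There is a constant $c=c(z)\ge2z$ with the following property. For $0<\xi\le1/c$, let*
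$$h=\xi b,\qquad\alpha_0=c\xi,\qquad L_0=\frac{ck\ln^2(2n)}{\xi^{3z}h}.$$
*For every $D$ and $t>0$, the set $\{D'\in\mathcal M_n:\operatorname{dist}(D,D')\le t\}$ can be partitioned into at most $e^{L_0t}$ classes of $\Delta$-diameter at most $\alpha_0$.*

*Proof.* For $t\le h$, one class suffices by (1). Let $t>h$. We assign each $D'$ a short record. Together with $D$, the record determines every $F(C,D')$ to within $O(\xi)\Psi(C)$, where $\Psi(C)=F(C,D')+nb^z$. Matrices with the same record are then within $\Delta$-distance $O(\xi)$.

*Step 1: making each row cheap to describe.* Let $u$ attain $\operatorname{dist}(D,D')$. Put $U=\{i:u_i>h\}$ and $W=[n]\setminus U$, so that $m=|U|\le\min\{n,t/h\}$. On $W\times W$, the two matrices differ by at most $2h$. Let $B$ be an optimal set of $k$ centers for $D'$, with cost $\mathrm{OPT}$. Note that $\mathrm{OPT}\le\Psi(C)$ for every query $C$.

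If $m>0$, put $g=\xi(\mathrm{OPT}/m)^{1/z}$ and form a net $\mathcal N\subseteq W$ as follows. For each center of $B$, include one point of $W$ within $D'$-distance $g$ of it, if one exists. Also include every point of $W$ at distance more than $g$ from $B$. Then $|\mathcal N|\le k+m\xi^{-z}$, and every point of $W$ is within $D'$-distance $2g$ of $\mathcal N$. If $m=0$, put $g=0$ and $\mathcal N=\emptyset$.

Define a nonnegative matrix $X$ by three rules.

- If $i,j\in W$, set $X_{ij}=D_{ij}$.
- If $j\in U$, or if $i\in U$ and $j\in\mathcal N$, set $X_{ij}=D_{ij}+h\lceil(D'_{ij}-D_{ij})/h\rceil$.
- If $i\in U$ and $j\in W\setminus\mathcal N$, set $X_{ij}=X_{ij'}$. Here $j'$ is the point of $\mathcal N$ nearest to $j$ under $D$, with ties broken by index.

In the last case $D'(j,j')\le2g+4h$. Hence $\|X_i-D'_i\|_\infty\le e_i$, where $e_i=2h$ on $W$ and $e_i=2g+5h$ on $U$. We have
$$\|e\|_z\le5hn^{1/z}+2gm^{1/z}\le7\xi\Psi(C)^{1/z},$$
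and therefore $|F(C,X)-F(C,D')|=O(\xi)\Psi(C)$.

Given $D$, $U$ and $\mathcal N$, a row of $X$ indexed by $W$ is specified by $m$ integers. A row indexed by $U$ needs $|\mathcal N|$ more. All these integers have magnitude at most $t/h+1$.

*Step 2: keeping few rows.* Cluster the points by their nearest center in $B$ under $D'$. In each cluster, choose a representative that minimizes $D'(i,B)+e_i$, and let $\nu(i)$ be the representative of $i$. Then
$$r_i:=\|X_i-X_{\nu(i)}\|_\infty\le2\big(D'(i,B)+e_i\big),\qquad V:=\sum_ir_i^z=O(\Psi(C)).$$
Write $x_i=X(i,C)$, $y_i=X(\nu(i),C)$ and $c_1=z2^{z-1}$. Considering the cases $x_i\ge r_i/\xi$ and $x_i<r_i/\xi$ separately gives
$$|x_i^z-y_i^z|\le zr_i(x_i+r_i)^{z-1}\le c_1\big(\xi x_i^z+\xi^{1-z}r_i^z\big).$$
Let $\varphi_i(C)$ be $x_i^z-y_i^z$ clipped to absolute value at most $c_1\xi^{1-z}r_i^z$. Then $\sum_iy_i^z+\sum_i\varphi_i(C)$ is within $c_1\xi F(C,X)$ of $F(C,X)$. The first sum is determined by the representatives' rows and the cluster sizes.

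We estimate the second sum by sampling. It vanishes if $V=0$, so assume $V>0$. For a parameter $s$, keep each $i$ independently with probability $1/w_i$ and give it weight $w_i$, where
$$w_i=\max\big\{1,\lfloor\min\{n,V/(sr_i^z)\}\rfloor\big\}.$$
The expected sample size is at most $2s+2$. Terms with $w_i=1$ are deterministic. The others satisfy $|w_i\varphi_i(C)|\le M:=c_1\xi^{1-z}V/s$, and their total variance is at most $sM^2$.

By Bernstein's inequality, the estimate errs by more than $\xi V$ with probability at most $2\exp(-s\xi^{2z}/(3c_1^2))$. Take $s=\Theta(\xi^{-2z}k\ln(2n))$. By a union bound and Markov's inequality, some sample of size $O(s)$ is accurate for all of the at most $n^k$ queries.

*Step 3: counting records.* The record contains $U$, $\mathcal N$, the representatives and cluster sizes, and the triples $(i,w_i,\nu(i))$ for sampled $i$. These take $O((s+m\xi^{-z})\ln(2n))$ bits.

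It also specifies the $O(s)$ sampled and representative rows, from which the values $r_i$ and $\varphi_i(C)$ for sampled $i$ can be computed. At most $m$ of these rows are indexed by $U$. The rows therefore need
$$O(sm)+\min\{m,O(s)\}\,(k+m\xi^{-z})=O(sm\xi^{-z})$$
integers, each of $O(\ln(2t/h))$ bits. Since $m\le\min\{n,t/h\}$, we have $m\ln(2t/h)=O((t/h)\ln(2n))$. The total length is $O(\xi^{-3z}k\ln^2(2n)\,t/h)$, as required. □

**From local covers to privacy.** The cover in Lemma 4.1 depends on $D$, so we cannot use it as the range of an exponential mechanism. Instead we build a base measure that varies slowly with $D$.

Let $\mathcal Y$ be the countable set of pseudometrics with entries in $h\mathbb Z$. Call functions $q_D:\mathcal Y\to(0,\infty)$ an *$(L,H,\alpha)$-family* if, for all $D,D'\in\mathcal M_n$,
$$\text{(i) }q_{D'}\le e^{L\operatorname{dist}(D,D')}q_D,\qquad\text{(ii) }\sum_Yq_D(Y)\le e^H,\qquad\text{(iii) }\sum_{Y:\,\Delta(Y,D)\le\alpha}q_D(Y)\ge\frac12.$$
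For $\beta>0$, let $p_{D,E}$ be the probability distribution proportional to $q_D(Y)e^{-\beta\Delta(Y,E)}$. Comparing numerators and normalizers gives
$$p_{D',E'}\le\exp\big(2L\operatorname{dist}(D,D')+2\beta\Delta(E,E')\big)\,p_{D,E}.\tag{2}$$
The normalizer of $p_{D,D}$ is at least $e^{-\beta\alpha}/2$. Hence, for $a>0$,
$$\Pr_{Y\sim p_{D,D}}[\Delta(Y,D)>\alpha+a]\le2e^{H-\beta a}.\tag{3}$$
A family with small $H$ thus gives a private and accurate mechanism. The next lemma reduces $H$.

**Lemma 4.2** (Reducing the mass)**.** *Let $L\ge L_0$ and $H,K\ge2$. If an $(L,H,\alpha)$-family exists, then so does a $(4L,\ H/K+4,\ \alpha+4K\alpha_0)$-family.*

*Proof.* Set $a=4K\alpha_0$ and $\beta=(H+2)/a$, so that $2\beta\alpha_0\le H/K$. Define
$$q'_D(Y)=\sup_{D'\in\mathcal M_n}e^{-4L\operatorname{dist}(D,D')}\,p_{D',D'}(Y).$$
Property (i) follows from the triangle inequality. Property (iii) follows from $q'_D\ge p_{D,D}$ and (3).

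For (ii), fix an integer $j\ge1$ and consider the matrices $D'$ with $j-1\le L\operatorname{dist}(D,D')<j$. Lemma 4.1 divides them into at most $e^j$ classes. If $E$ is a fixed member of a class, then (2) gives $p_{D',D'}\le e^{2j+H/K}p_{D,E}$ throughout that class. Bounding the supremum by a sum over all classes,
$$\sum_Yq'_D(Y)\le\sum_{j\ge1}e^j\,e^{-4(j-1)}\,e^{2j+H/K}\le e^{H/K+4}.\qquad\square$$

> **Algorithm 2. A pure-DP coreset**
>
> 1. Start with the family $q_D(Y)=\exp(1-\|Y-D\|_\infty/h)$.
> 2. Apply Lemma 4.2 for $I$ rounds, with $K=2^I$.
> 3. On input $D$, sample $\widehat D\sim p_{D,D}$, using the final family and $\beta=40(1+\ln n)/\eta$.

*Proof of Theorem 2.* The initial family satisfies (i) with $L_0$, because $L_0\ge1/h$. Its total mass is at most $\sum_{j\ge1}(2j+1)^{n^2}e^{2-j}\le e^{H_0}$ for some $2\le H_0=O(n^2\ln n)$. Rounding every entry of $D$ up to a multiple of $h$ gives a pseudometric $Y$ with $q_D(Y)\ge1$ and $\Delta(Y,D)\le z\xi$. So we start with an $(L_0,H_0,\alpha_0)$-family.

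Choose $I=\lceil\sqrt{\log_2H_0}\rceil$ and $\xi=\eta/(20cKI)$. Then $K^I\ge H_0$, and the final family has
$$L=4^IL_0,\qquad H\le H_0/K^I+8\le9,\qquad\alpha\le5KI\alpha_0=\eta/4.$$
By (3) with $a=\eta/4$, we have $\Delta(\widehat D,D)\le\eta/2$ with probability at least $1-n^{-10}$. On this event, every query satisfies
$$|F(C,\widehat D)-F(C,D)|\le\eta\big(F(C,D)+nb^z\big).$$

The family as a whole depends only on public parameters. By (1) and (2), the privacy loss between $\rho$-neighbors is at most
$$2L\rho+\frac{2\beta z\rho}{b}=\frac{\rho}{b}\Big(2\cdot4^Ick\ln^2(2n)\,\xi^{-3z-1}+2\beta z\Big).$$
The expression in parentheses does not depend on $b$ and is at most $k\,\eta^{-O(1)}2^{O(\sqrt{\log n})}$. Choose $b$ so that the loss equals $\varepsilon$. Then $A=\eta nb^z$ is as claimed. □

### 4.2 Lower Bound

**Theorem 3.** *Fix $z\ge1$. Let $1\le k\le n$, $\eta\le1/100$ and $\delta\le\varepsilon/(10\sqrt k)$. Every $(\varepsilon,\delta)$-DP mechanism that outputs a $(k,\eta,A)$-coreset with probability at least $9/10$ on every input has $A=\Omega(n(\sqrt k\rho/\varepsilon)^z)$. If $\delta=0$, then $A=\Omega(n(k\rho/\varepsilon)^z)$.*

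In particular, when $k=\Theta(n)$, input perturbation is optimal up to logarithms with no computational assumption.

*Proof.* Suppose first that $k$ is bounded by a constant. Compare the zero pseudometric with the one in which a single point $p$ is moved to distance $r=\lfloor1/\varepsilon\rfloor\rho$ from the rest. The query $\{p\}$ costs $0$ on the first input and $(n-1)r^z$ on the second. If $A<(n-1)r^z/3$, the mechanism distinguishes them with probability $9/10$. Group privacy would then give $9/10\le e/10+e\delta/\varepsilon$, which is false.

For larger $k$, apply Lemma 2.4 with $N=1$ and $T=k-2$, and put $r=R\rho$. The instance has a point $p$, groups $G_1,\dots,G_T$ of size $g=\lfloor(n-2)/T\rfloor$, and a nonempty group $G_0$ of the remaining points. Distances are $0$ within a group and $2r$ between groups. The point $p$ is at distance $r(1+\lambda_j)$ from $G_j$ for $j\ge1$, and at distance $2r$ from $G_0$. This is a pseudometric, and changing $\lambda$ by at most $1/R$ per entry produces a $\rho$-neighbor.

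For $J\subseteq[T]$ of size $m=\lceil T/5\rceil$, let $C_J$ consist of $p$ and one point from every group whose index is not in $J$. Then $|C_J|\le k$ and
$$F(C_J,D)=gr^z\sum_{j\in J}(1+\lambda_j)^z\le F^*:=gm(2r)^z.$$
Select the set $J$ whose cost in the coreset is largest.

Suppose $A\le F^*/100$. With probability at least $0.89$, the coreset is accurate and at least $m$ entries of $\lambda$ equal $1$. The selected set then has true cost at least $F^*-2(\eta F^*+A)\ge0.96F^*$. Each zero entry in $J$ loses at least $F^*/(2m)$, so there are at most $0.08m$ of them. Hence $\mathrm{adv}\ge0.6m/T$.

Since $\mathrm{adv}\ge-4m/T$ always,
$$\mathbb E[\mathrm{adv}]\ge(0.89\cdot0.6-0.11\cdot4)/5>1/100,$$
which contradicts Lemma 2.4. Therefore $A>F^*/100=\Omega(n(R\rho)^z)$. □

## 5 Conclusion

For constant $k\ge2$ and small constant relative error, private $k$-median coresets exist with additive error $n^{1+o(1)}\rho/\varepsilon$. Under the assumptions of Theorem 1, polynomial-time algorithms cannot improve on the exponents of input perturbation, which are $3/2$ for approximate DP and $2$ for pure DP.

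Three questions remain. Under approximate DP with unbounded time, our bounds leave a gap between $\sqrt k$ and $k$. We do not know whether the factor $2^{O(\sqrt{\log n})}$ can be made polylogarithmic. Finally, Theorem 1 uses the fact that the output is a weighted list of rows, so it does not cover arbitrary data structures for cost queries.

## A Related Work

**Hardness of private summaries.** Feldman et al. (2009) introduced private coresets. Dwork et al. (2009) used signatures to prove that private synthetic data is hard to generate. Ullman & Vadhan (2020) added PCPs to obtain hardness for two-way marginals, and our encoding follows their approach.

The closest result to Theorem 1 is that of Ghazi et al. (2026), who transfer this hardness to $k$-means coresets under point replacement. Their result does not say how far a point must move for hardness to appear, and in our model that distance determines the error. We obtain the tight exponent by storing many signatures under a shared identity and fingerprinting their intensities. Ullman (2013) earlier combined fingerprinting with encryption, for general counting queries.

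**Selection lower bounds.** Lemma 2.4 adapts the fingerprinting method of Bun et al. (2014), in the Beta-prior form of Steinke & Ullman (2017). Its pure-DP case is a packing argument in the style of Hardt & Talwar (2010). Anonymous (2026) uses both methods on the distances of one moving point, and Theorem 3 follows that pattern.

**Private mechanisms from covers.** The last step of Algorithm 2 is an exponential mechanism (McSherry & Talwar, 2007). Bun et al. (2019) use locally small covers for learning under approximate DP. Fitzsimons (2026) uses a distance-penalized likelihood envelope for pure-DP statistical queries. Lemma 4.2 takes an envelope of this kind, bounds its mass by local covers, and is applied repeatedly. In Lemma 4.1, the idea of sampling clipped differences from cluster representatives comes from Feldman & Langberg (2011).

## B Proof of the Selection Lemma

*Proof of Lemma 2.4.* We treat approximate and pure privacy separately.

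**Approximate privacy.** Let $M=\lfloor\sqrt T/2000\rfloor\ge2$, $h=\lfloor1/\varepsilon\rfloor$ and $R=Mh/8$. Draw independent uniform biases $p_{ij}\in[0,1]$. Given the biases, draw independent bits $X_{iuj}\sim\mathrm{Bernoulli}(p_{ij})$ for $u\in[M]$. Set
$$c_{ij}=\sum_uX_{iuj},\qquad\lambda_{ij}=\min\{1,\max\{0,\,8c_{ij}/M-5\}\}.$$
Each $c_{ij}$ is uniform on $\{0,\dots,M\}$, so $\Pr[\lambda_{ij}=1]=\Pr[c_{ij}\ge3M/4]\ge1/4$.

Replacing one vector $X_{iu}\in\{0,1\}^T$ changes row $i$ of $\lambda$ by at most $8/M=h/R$ per entry. By group privacy, the algorithm is $(1,e\delta/\varepsilon)$-DP with respect to such a replacement.

Let $v_{ij}$ indicate that the algorithm selects row $i$ and includes $j$ in $J$. Define
$$Z_{iu}=\sum_jv_{ij}(X_{iuj}-p_{ij}).$$
Let $Z'_{iu}$ be the same expression, with $v$ computed from an input in which $X_{iu}$ is replaced by a fresh copy. Conditioned on the biases and on that output, $Z'_{iu}$ has mean zero and variance at most $T/4$, and it vanishes unless row $i$ is selected. The replacement does not change the distribution of the output. Since $|Z_{iu}|\le T$, privacy gives
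$$\mathbb E|Z_{iu}|\le e\,\mathbb E|Z'_{iu}|+\frac{eT\delta}{\varepsilon}\le\frac{e\sqrt T}{2}\Pr[\text{row }i\text{ is selected}]+\frac{e\sqrt T}{3N}.$$
Summing over $i$ and $u$ yields $\mathbb E\sum_{i,u}Z_{iu}\le\frac{5e}6M\sqrt T\le T/800$.

Given all the bits, $p_{ij}$ is independent of the output and has mean $(c_{ij}+1)/(M+2)$. Hence
$$\mathbb E\sum_{i,u}Z_{iu}=\mathbb E\sum_{i,j}v_{ij}\frac{2c_{ij}-M}{M+2}\ge\frac{MT}{4(M+2)}\,\mathbb E[\mathrm{adv}].$$
The inequality holds because $2c_{ij}-M\ge M/4$ when $\lambda_{ij}>0$, and $2c_{ij}-M\ge-M$ always. Since $M/(4(M+2))\ge1/8$, we conclude that $\mathbb E[\mathrm{adv}]\le1/100$.

**Pure privacy.** Let $\lambda$ be uniform on $\{0,1\}^{N\times T}$, and let $R=\lfloor T/(1000\varepsilon)\rfloor$. Fix $i$. Run the algorithm with row $i$ set to zero, but measure its advantage against the original $\lambda$. This output is independent of row $i$. Conditioned on the output being $(i,J)$,
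$$\mathbb E\big[(3/2)^{T\cdot\mathrm{adv}}\big]=\Big(\frac{3/2+(2/3)^4}{2}\Big)^{|J|}\le1.$$
So this run selects row $i$ and has $\mathrm{adv}\ge1/200$ with probability at most $(2/3)^{T/200}\le e^{-T/500}$.

Restoring row $i$ takes $R$ steps and multiplies this probability by at most $e^{T/1000}$. Summing over $i$ gives $\Pr[\mathrm{adv}\ge1/200]\le Ne^{-T/1000}\le1/200$. Since $\mathrm{adv}\le1$, its expectation is at most $1/100$. □

## C Queries with Exactly $k$ Centers

**Proposition C.1.** *For each $z$ there is $k_0$ such that, for every fixed $k\ge k_0$, Theorem 1 also holds for algorithms whose coreset guarantee covers only $|C|=k$, provided the output rows are rows of some pseudometric on $[n]$.*

*Proof.* In the hard instance, replace $2k^2$ clients by a set $Z$ of dummy points, each at distance $2r$ from every other point. Suppose $A\le\eta_0n(2r)^z/2$. Let $\widehat F$ be the cost function of an accurate coreset, and let $W$ be its total weight. Every $k$-subset of $Z$ has $\widehat F\le B:=2n(2r)^z$.

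We first find a dummy whose singleton cost is bounded. In the released pseudometric, let $\ell$ be the least radius of a ball that is centered at a dummy and contains $k$ dummies. Let $c$ be the center of such a ball. Each row is at distance less than $\ell/2$ from fewer than $k$ dummies, and a random $k$-subset of $Z$ avoids these with probability at least $1/2$. Thus $W(\ell/2)^z\le2B$. Minkowski's inequality now gives
$$\widehat F(\{c\})^{1/z}\le B^{1/z}+W^{1/z}\ell\le5B^{1/z}.$$

Take $Z'\subseteq Z$ of size $k-1$ containing $c$. For each row, at most one single deletion from $Z'\setminus\{c\}$ increases its cost, and the increase is at most its cost under $\{c\}$. So some set $C_0\subset Z'$ of size $k-2$ satisfies
$$\widehat F(C_0)-\widehat F(Z')\le\frac{5^zB}{k-2}.$$

Truncate the entries of every row at that row's distance to $C_0$. For distinct non-dummy points $u,v$, the new cost of $\{u,v\}$ is $\widehat F(C_0\cup\{u,v\})$. The new cost of $\{u\}$ is within $5^zB/(k-2)$ of $\widehat F(Z'\cup\{u\})$. Both comparison sets have exactly $k$ centers. Adding the dummies to a query changes its true cost by at most $k(2r)^z$.

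For $k_0$ and $n$ large enough, the truncated rows therefore have error at most $2\eta_0n(2r)^z$ on every query used by $\Gamma$. This is all that Lemma 3.3 requires. Algorithm 1 tries each of the constantly many choices of $C_0$, and the rest of the proof of Theorem 1 is unchanged. □
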